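# Weighted Deep Ensembles Beyond the Simplex: Trained Networks Aggregate at Rate $n^{-2/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted deep ensemble is judged against an oracle, the best convex combination of its $M$ candidate networks. For arbitrary candidates and large $M$, matching this oracle with $n$ validation samples costs $\sqrt{\log M/n}$ in excess risk, and this rate is optimal. Trained networks are not arbitrary: however misspecified it is, a network at its optimum cannot be improved by scaling its output down. We show that this property alone changes the minimax rate to $(\log M/n)^{2/3}$. The new rate is attained by a convex program whose weights sum to slightly more than one, while every rule with weights in the simplex remains at the classical rate. More generally, we determine the minimax rate up to absolute constants as a function of $n$, $M$ and the overconfidence of the candidates. It has a phase transition: the exponent is $1$ for underconfident candidates, $2/3$ for calibrated ones and $1/2$ for overconfident ones. We also obtain the exponent $2/3$ for cross-entropy, and the exact threshold for asymptotic optimality of ordinary validation weights.

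## 1 Introduction

Misspecified networks can be useful in combination. The paper *Weighted Deep Ensemble Under Misspecification* (henceforth WDE) trains networks of different architectures and chooses simplex weights by validation-risk minimization (VRM). It compares the result with the best candidate and with the oracle weights, allowing for missing variables, limited architectures and irregular targets.

The cost of learning the oracle weights appears to be settled. Tsybakov (2003) found the minimax rate of convex aggregation, and Lecué (2013) proved that VRM attains it. However, that lower bound lets an adversary choose the candidates freely. In WDE, each candidate estimates the best approximation, within its own class, of one common target. This raises a question: **is the oracle ensemble easier to match because its members were trained?**

The answer is yes, provided that one leaves the simplex. An average of calibrated networks is underconfident by exactly its diversity. The same diversity controls the cost of estimating the weights. Inflating the ensemble slightly gains enough from the first effect to cancel the second. Our contributions are as follows.

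(1) We show that, for trained candidates, any weighted ensemble is matched within $1/k^2$ by $k+1$ of its members. Maurey's classical argument gives $1/k$. For underconfident candidates, a bounded number of members suffices with no loss.

(2) We determine the minimax excess risk over the oracle, both for unrestricted estimators and for simplex weights (Table 1). The unrestricted rate is attained by convex quadratic programming, without knowledge of the overconfidence level $\eta$.

(3) We find the exact threshold for asymptotic optimality of VRM. We also show that, for trained candidates, the remainder $\sqrt{\log M/n}$ in Theorem 1 of WDE fails for growing $M$, and that $(\log M/n)^{1/3}$ is valid.

Table 1: Minimax excess risk for $2\le n\le M\le e^n$, with $\tau=(\log M/n)^{1/3}$.

| Candidates | Any estimator | Simplex weights |
|---|---|---|
| Underconfident, $-1/4\le\eta\le-\tau$ | $\log M/(\lvert\eta\rvert n)$ | $\sqrt{\log M/n}$ |
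| Critical, $\lvert\eta\rvert\le\tau$ | $(\log M/n)^{2/3}$ | $\sqrt{\log M/n}$ |
| Overconfident, $\tau\le\eta\le1$ | $\sqrt{\eta\log M/n}$ | $\sqrt{\log M/n}$ |

## 2 Related Work

**Aggregation.** The classical rate is due to Juditsky & Nemirovski (2000) and Tsybakov (2003). Lecué (2013) and Bellec (2019) show that least squares attains it, using Maurey's sampling argument (Pisier, 1981), which we also use. Peng (2026) shows that it remains a lower bound for families of affine estimators. These results do not assume that the candidates are optimal for the target. Our weight criterion is $Q$-aggregation (Dai et al., 2012; Lecué & Rigollet, 2014), applied to inflated candidates with a vanishing mixing parameter. For arbitrary candidates, Lecué & Mendelson (2009) showed that VRM is suboptimal against the best single candidate.

**Calibrated Forecasts.** Ranjan & Gneiting (2010) and Satopää & Ungar (2015) proved that averages of calibrated forecasts are underconfident. The latter proposed linear inflation, called extremization, and Neyman & Roughgarden (2022) gave approximation guarantees for it. The equality case of our condition at $\eta=0$ is the self-orthogonality of Kearns et al. (2025). Lin & Chen (2023) study the sample complexity of matching the best nonlinear aggregator, which can be exponential in the number of forecasters. Thus underconfidence and its remedy are known. To our knowledge, their effect on the rate of aggregation is new, as are the matching lower bounds.

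## 3 Methodology

### 3.1 Problem Setup

We condition on the training data, so the candidates $f_1,\dots,f_M$, $M\ge2$, are fixed functions. The validation set consists of $n$ independent copies of $(\boldsymbol X,Y)$, whose distribution is unknown. Let $f_0=\mathbb E(Y\mid\boldsymbol X)$. Norms and inner products of functions are those of $L^2(P_{\boldsymbol X})$. Write
$$R(f)=\|f-f_0\|^2,\qquad \mathcal L(f)=\frac1n\sum_{i=1}^n\{Y_i-f(\boldsymbol X_i)\}^2 .$$
For $w$ in the simplex $\mathcal W$, let $f_w=\sum_m w_mf_m$ and $R(w)=R(f_w)$. The oracle risk is $\xi=\min_{\mathcal W}R(w)$, and the VRM weights $\widehat w$ minimize $\mathcal L(f_w)$ over $\mathcal W$. The letters $c$ and $C$ denote positive absolute constants.

**Condition 1.** *$|Y|\le1$ and $|f_m|\le1$ for all $m$.*

### 3.2 Overconfidence in Deep Learning

**Definition 1** (Overconfidence). *The overconfidence of $f$ is*
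$$\omega(f)=\langle f-f_0,f\rangle=\tfrac12\tfrac{d}{ds}R(sf)\big|_{s=1}.$$

**Condition 2.** *For a given $\eta\in[-1/4,1]$, every candidate satisfies $\omega(f_m)\le\eta$ if $\eta\ge0$, and $\omega(f_m)\le\eta\|f_m\|^2$ if $\eta<0$.*

The condition places no requirement on the accuracy of the candidates.

**Example** (Risk minimization). Let $f_m^*$ minimize $R$ over a class closed under multiplication by $s\in[0,1]$. Network classes with a linear output layer have this property, whatever their inputs, width and depth. Then $\omega(f_m^*)\le0$, under all three forms of misspecification in WDE. It follows that $\|f_m^*\|\le1$. If $\|f_m-f_m^*\|\le\phi$, then
$$\omega(f_m)\le\langle f_m-f_m^*,\,f_m+f_m^*-f_0\rangle\le3\phi .$$

**Example** (Rescaling). Take any networks bounded by 1, and multiply each by the factor in $[0,1]$ that minimizes squared loss on a separate sample of size $n$. The empirical overconfidence is then nonpositive. By Hoeffding's inequality, all rescaled networks satisfy $\omega\le C\sqrt{(\log M+x)/n}$ with probability $1-e^{-x}$. For fixed $x$ this is $O(\tau^{3/2})$, so the critical rate applies against the oracle of the rescaled networks.

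**Example** (Weight decay). Let $f=\beta^\top h(\boldsymbol X)$, where $\beta$ minimizes $R(f)+\lambda|\beta|^2$. Then $\omega(f)=-\lambda|\beta|^2\le-(\lambda/\Lambda)\|f\|^2$, where $\Lambda$ is the top eigenvalue of $\mathbb E\,hh^\top$. This gives $\eta<0$.

### 3.3 Inflated Deep Ensemble

Let $V(w)=\sum_m w_m\|f_m-f_w\|^2$ be the diversity of the ensemble (Krogh & Vedelsby, 1994), and let $\omega_w=\sum_m w_m\omega(f_m)$. Since $V(w)=\sum_m w_m\|f_m\|^2-\|f_w\|^2$,
$$\langle f_0-f_w,f_w\rangle=V(w)-\omega_w. \tag{1}$$
For calibrated candidates, multiplying $f_w$ by $1+a$ therefore gains $2aV(w)$ to first order. Replacing $f_w$ by the average of $k$ sampled members costs $V(w)/k$. An inflation of order $1/k$ pays for the sampling.

**Theorem 1.** *Suppose Conditions 1 and 2 hold. Let $k\ge1$, and draw $m_0,\dots,m_k$ independently from $w\in\mathcal W$. Then*
$$\mathbb E\,R\Big(\frac{f_{m_0}+\dots+f_{m_k}}{k}\Big)\le R(w)+\frac2k\Big(\eta+\frac1{2k}\Big)_+ .$$

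The rule is to add $k+1$ members and divide by $k$. The remainder is $1/k^2$ when $\eta=0$. It vanishes when $\eta<0$ and $k\ge1/(2|\eta|)$.

**Weight choice criterion.** For an integer $k\ge5$, put $t=1+2/k$ and define
$$\widehat w_k\in\arg\min_{w\in\mathcal W}\Big\{\Big(1-\frac1k\Big)\mathcal L(tf_w)+\frac1k\sum_m w_m\mathcal L(tf_m)\Big\},\qquad \widehat f_k=tf_{\widehat w_k}. \tag{2}$$
This is a convex quadratic program of the same size as VRM. The final weights sum to $1+2/k$.

### 3.4 Minimax Error Bounds

Let $N_k=\binom{M+k-1}{k}$, and define
$$E_k=\frac kn\log\frac{eM}{k},\qquad A_k=\frac1k\Big(\eta+\frac1k\Big)_+,\qquad \Psi(\eta)=\max_{1\le k\le M}\min\{E_k,A_k\}.$$
Up to constants, $\Psi(1)$ is the classical rate of convex aggregation, truncated at 1.

**Theorem 2.** *Suppose Conditions 1 and 2 hold. For $k\ge5$ and $x>0$, with probability at least $1-e^{-x}$,*
$$R(\widehat f_k)\le\xi+4A_k+C\,\frac{\log N_k+x}{n}.$$
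*Moreover, there is an estimator $\widehat f$, computed from $O(\log M)$ convex quadratic programs and independent of $\eta$ and $x$, such that with probability at least $1-e^{-x}$,*
$$R(\widehat f)\le\xi+C\{\Psi(\eta)+x/n\}.$$

The oracle risk has coefficient one and may be of constant order. The next theorem shows that the remainder is optimal and that leaving the simplex is necessary. A *problem* is a distribution together with a list of candidates.

**Theorem 3.** *Let $n\ge1$, $M\ge2$ and $\eta\in[-1/4,1]$.*

*(i) For every estimator $\widetilde f$, some problem satisfying Conditions 1 and 2 has $\mathbb E R(\widetilde f)-\xi\ge c\Psi(\eta)$.*

*(ii) For every rule $\widetilde w$ with values in $\mathcal W$, some problem satisfying Conditions 1 and 2 has $\mathbb E R(\widetilde w)-\xi\ge c\Psi(1)$.*

*For $\eta=0$ and $M\ge5$, both bounds hold with $f_m=\mathbb E(Y\mid X_m)$.*

In the last case, each candidate is perfectly trained and suffers only from variable misspecification. The usual lower-bound construction, which fixes $P_{\boldsymbol X}$ and varies $f_0$ within the convex hull, is unavailable there. Indeed, when all $\omega(f_m)=0$, the function $R(w)$ is determined up to an additive constant by $P_{\boldsymbol X}$. We therefore vary the input distribution.

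**Corollary 1.** *The minimax expected excess risk is of order $\Psi(\eta)$, and Table 1 holds. For $\eta=0$ and $\log M\le n$,*
$$\Psi(0)\asymp\begin{cases}M/n,&M\le n^{1/3},\\[2pt] \big\{n^{-1}\log(eM/n^{1/3})\big\}^{2/3},&M>n^{1/3}.\end{cases}$$

Training thus moves the classical elbow from $M=\sqrt n$ to $M=n^{1/3}$.

The same exponent appears in classification. Let $\boldsymbol Y$ be one-hot, let each $f_m$ be a vector of class probabilities, and put $L(f)=-\mathbb E\,\boldsymbol Y^\top\log f(\boldsymbol X)$. Overconfidence is now the derivative of $L$ with respect to the scale of the logits, namely $\mathbb E(f_m-\boldsymbol Y)^\top\log f_m$.

**Theorem 4.** *Suppose all entries of all $f_m$ are at least $\kappa>0$, and $\mathbb E(f_m-\boldsymbol Y)^\top\log f_m\le\eta$ for all $m$. For each $k\ge2$, some estimator satisfies*
$$\mathbb E L(\widehat f)-\min_{\mathcal W}L(f_w)\le\frac{\eta}{\kappa^2k}+\frac{\log^2\kappa}{8\kappa^4k^2}+\frac{\log N_k}{n}.$$
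*For $\eta=0$ and $M>n^{1/3}$, the excess risk $C_\kappa\Psi(0)$ is attainable. This order is optimal for two classes, $\kappa\le1/4$ and $M\ge5$.*

### 3.5 Asymptotic Optimality of Validation Weights

VRM cannot attain the additive bound of Theorem 2, but it still benefits from training.

**Theorem 5.** *(i) Under Conditions 1 and 2, with probability at least $1-e^{-x}$,*
$$\|f_{\widehat w}-f_0\|\le\sqrt\xi+C\sqrt{\Psi(\eta)+x/n}.$$
*In particular, $R(\widehat w)/\xi\to1$ in probability whenever $\xi/\Psi(\eta)\to\infty$.*

*(ii) Let $M\ge5$ and $1\le K\le1/\Psi(0)$. For every rule $\widetilde w$ with values in $\mathcal W$, some problem satisfying Conditions 1 and 2 with $\eta=0$ has $\xi\ge K\Psi(0)/4$ and*
$$\Pr\{R(\widetilde w)/\xi\ge1+c/K\}\ge1/7 .$$

*(iii) For $4\le M\le n^{1/3}$, there is a problem satisfying Condition 1, with $f_m=\mathbb E(Y\mid X_m)$ for all $m$ and $f_M=f_0$, in which $\Pr\{R(\widehat w)\ge cM/n\}\ge c$.*

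WDE requires the oracle risk to dominate $\sqrt{M/n}$, and the bound of Lecué (2013) requires it to dominate $\Psi(1)$. By (i) and (ii), the exact threshold for trained candidates is $\Psi(0)$.

If $\eta=0$ and the best candidate has $L^2$ error $S$, part (i) bounds the error of VRM by $S+O_p((\log M/n)^{1/3})$. Part (iii), with $M=\lfloor n^{1/3}\rfloor$, gives error of order $n^{-1/3}$ although $S=0$. So the exponent $1/3$ is sharp, and Theorem 1 of WDE does not hold uniformly in $M$. Its conclusion for fixed $M$ is unaffected.

## 4 Numerical Illustration

The following example can be computed exactly. Let $Y$ be a uniform sign, and let each $X_m$ equal $Y$, flipped independently with probability $p$. The candidates $f_m=\mathbb E(Y\mid X_m)=(1-2p)X_m$ have mean squared error $r=4p(1-p)$. An average of $k$ distinct candidates, multiplied by $t$, has mean squared error
$$\{1-t(1-r)\}^2+t^2r(1-r)/k.$$
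As $M\to\infty$, the oracle error tends to $r^2$.

Table 2: Mean squared error for $r=0.2$. The limiting oracle error is $0.040$.

| Members $k$ | 3 | 5 | 10 | 20 |
|---|---|---|---|---|
| Sum divided by $k$ | 0.093 | 0.072 | 0.056 | 0.048 |
| Sum divided by $k-1$ | 0.160 | 0.050 | 0.032 | 0.034 |

The best linear combination of $k$ members has error $r/\{r+k(1-r)\}\ge r/k$. For $r=1/(2k)$, this exceeds the limiting oracle error by at least $1/(4k^2)$. Hence the order $1/k^2$ in Theorem 1 is sharp.

## 5 Conclusion

Optimality of each candidate along one direction, the scale of its output, changes the minimax rate of convex aggregation. Calibrated candidates sit at the critical point of a phase transition, and the faster excess-risk rates require leaving the simplex. Our regression results assume bounded responses. Our classification result concerns cross-entropy, needs a probability floor, and uses an estimator that is not computationally efficient. We have not run experiments on real networks.

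## A Proof of Theorems

We write $\Psi=\Psi(\eta)$ and use two published results.

**Fact 1** (Lecué, 2013, Theorem A and Remark 3.2). Under Condition 1, $R(\widehat w)\le\xi+C\max\{M,x\}/n$ with probability at least $1-4e^{-x}$.

**Fact 2** (Birgé's inequality; Massart, 2007, Corollary 2.18). If $N\ge2$ distributions have pairwise Kullback–Leibler divergences at most $\frac12\log N$, then every test among them errs with probability at least $1/(2e+1)>1/7$ under one of them.

### A.1 Lemmas

**Lemma 1.** *Under Conditions 1 and 2, for $w\in\mathcal W$, $a\ge0$ and $k\ge1$,*
$$R((1+a)f_w)+2aV(w)\le R(w)+2a(\eta+a/2)_+, \tag{3}$$
$$V(w)\le k\{R(w)/4+A_k\}. \tag{4}$$

*Proof.* Since $\|f_w\|^2\le\sum_m w_m\|f_m\|^2\le1$, Condition 2 gives
$$\omega_w+u\|f_w\|^2\le(\eta+u)_+\quad\text{for all }u\ge0 .$$
By (1), the left side of (3) equals $R(w)+2a(\omega_w+\frac a2\|f_w\|^2)$. This proves (3). Also by (1), $V(w)\le\frac k4R(w)+\frac1k\|f_w\|^2+\omega_w$, which proves (4). ∎

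A *$k$-committee from $w$* is the average of $k$ candidates drawn independently from $w$. There are at most $N_k$ possible committees. Let $h$ and $h'$ be independent $k$-committees from $w$ and $w'$, and let $\widehat V$ be the empirical version of $V$. Averaging over the draws only,
$$\begin{gathered}\mathbb E_hR(h)=R(w)+\frac{V(w)}k,\qquad \mathbb E_h\mathcal L(h)=\mathcal L(f_w)+\frac{\widehat V(w)}k,\\ \mathbb E_{h,h'}\|h-h'\|^2=\|f_w-f_{w'}\|^2+\frac{V(w)+V(w')}k .\end{gathered} \tag{5}$$

**Lemma 2.** *Let $D=R-\mathcal L$ and $|Y|\le1$. Given a set of at most $N$ functions bounded by 2, where $N\ge2$, with probability at least $1-e^{-x}$ all pairs in the set satisfy*
$$|D(h)-D(h')|\le\tfrac15\|h-h'\|^2+\epsilon,\qquad \epsilon=C(\log N+x)/n .$$

*Proof.* The variable $(Y-h)^2-(Y-h')^2$ has mean $R(h)-R(h')$ and absolute value at most $6|h-h'|\le24$. Bernstein's inequality and a union bound give a deviation of at most $C\|h-h'\|\sqrt y+Cy$, with $y=(\log N+x)/n$. Apply the arithmetic–geometric mean inequality. ∎

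**Lemma 3.** *Let $|Y|\le1$, let $g_1,\dots,g_M$ be any functions bounded by 2, with diversity $V_g$, and let $k\ge4$. Let $\bar w$ minimize $(1-1/k)\mathcal L(g_w)+k^{-1}\sum_m w_m\mathcal L(g_m)$ over $\mathcal W$. With probability at least $1-e^{-x}$,*
$$R(g_{\bar w})\le\min_{w\in\mathcal W}\{R(g_w)+2V_g(w)/k\}+C(\log N_k+x)/n .$$

*Proof.* Let $w^\circ$ attain the minimum on the right, and put
$$\delta=R(g_{\bar w})-R(g_{w^\circ}),\quad u=V_g(\bar w)/k,\quad v=V_g(w^\circ)/k,\quad d=\|g_{\bar w}-g_{w^\circ}\|.$$
The function minimized by $w^\circ$ equals $(1-2/k)R(g_w)$ plus a linear function of $w$. First-order optimality therefore gives $\delta+2u-2v\ge d^2/2$.

By (5), the criterion minimized by $\bar w$ is the mean validation loss of a $k$-committee of the $g_m$. Let $h$ and $h'$ be independent committees from $\bar w$ and $w^\circ$, so that $\mathbb E_h\mathcal L(h)\le\mathbb E_{h'}\mathcal L(h')$. The event of Lemma 2 covers all committees simultaneously. On it,
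$$\begin{aligned}\delta+u-v&\le\mathbb E_{h,h'}\{D(h)-D(h')\}\\&\le\tfrac15(d^2+u+v)+\epsilon\le\tfrac15(2\delta+5u-3v)+\epsilon .\end{aligned}$$
Hence $3\delta\le2v+5\epsilon$, which implies the claim. ∎

**Lemma 4.** *If $E_M\le A_M$, then $\Psi\ge M/n$. Otherwise, either $\Psi\ge3/4$, or some $k_*\in\{2,\dots,M\}$ satisfies*
$$A_{k_*}\le\Psi,\qquad \log N_{jk_*}\le4jn\Psi\quad\text{for all integers }j\ge1. \tag{6}$$
*In every case, $\Psi\ge\min\{\log(eM)/n,\,3/4\}$.*

*Proof.* The first and last claims follow by taking $k=M$ and $k=1$ in the definition of $\Psi$. For the rest, let $k_*$ be the least $k$ with $E_k>A_k$. Then $\Psi\ge A_{k_*}$, which is at least $3/4$ if $k_*=1$. If $k_*\ge2$, then $\Psi\ge E_{k_*-1}\ge E_{k_*}/2$. Conclude with $N_{jk}\le N_k^j$ and $N_k\le(2eM/k)^k\le(eM/k)^{2k}$ for $k\le M$. ∎

### A.2 Proof of Theorem 1

The function in the theorem is $1+a$ times a $(k+1)$-committee, with $a=1/k$. Its expected risk is $R((1+a)f_w)+(k+1)V(w)/k^2$. Since $(k+1)/k^2\le2a$, inequality (3) gives the result. ∎

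### A.3 Proof of Theorem 2

Apply Lemma 3 to $g_m=tf_m$. As $t^2\le2$, we have $2V_g(w)/k\le2aV(w)$ with $a=2/k$. Inequality (3) at the oracle weights proves the first claim.

For the second claim, output zero if $n=1$. Otherwise split the validation set in half. On the first half, compute VRM and $\widehat f_k$ for $k=5\cdot2^j$, $0\le j\le\lceil\log_2M\rceil$. On the second half, combine these functions by Lemma 3 with $k=4$. Diversity vanishes at the vertices of the simplex, so the resulting risk exceeds the best of theirs by at most $C(\log M+x)/n$.

If $\Psi\ge3/4$, boundedness suffices. Otherwise $\log(eM)/n\le\Psi$, and Lemma 4 leaves two cases. If $\Psi\ge M/n$, apply Fact 1 to VRM. If (6) holds, apply the first claim at a grid value $k\in[k_*,5k_*]$, using that $A_k$ is nonincreasing and $N_k$ is increasing in $k$. Constant factors in the failure probability are absorbed because $\Psi\ge c/n$. ∎

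### A.4 Proof of Theorem 3

Put $\theta=10^{-3}$ and $\eta_-=\max\{0,-\eta\}$.

**Step 1: a bound of order $\min\{1,\log M/n\}$.** Let $s=\lfloor\log_2M\rfloor$ and $\gamma^2=10^{-5}\min\{1,s/n\}$. The input consists of a uniform index $J\in\{1,\dots,s\}$ and an independent uniform sign $U$. The candidates are $\gamma(4+U\nu'_J)$ for $\nu'\in\{\pm1\}^s$, with repetitions if needed. Under hypothesis $\nu\in\{\pm1\}^s$, the response $Y\in\{\pm1\}$ has mean $f_0=\gamma(6.5+4U\nu_J)$.

Every candidate has $\langle f_0,f_m\rangle\ge22\gamma^2$ and $\|f_m\|^2=17\gamma^2$. So Condition 2 holds with $\eta=-1/4$, and hence for all admissible $\eta$. Taking $\nu'=\nu$ shows that $\xi\le15.25\gamma^2$.

For two hypotheses differing in one coordinate, the $n$-sample divergence is at most $86n\gamma^2/s$. By Pinsker's inequality, their total variation distance is at most $1/32$. For any estimator, let $b_j$ be the average of $U\widetilde f(j,U)$ over $U$. Then
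$$R(\widetilde f)\ge\frac1s\sum_j(b_j-4\gamma\nu_j)^2 .$$
Average over $\nu$, pair the hypotheses that differ in coordinate $j$, and use $(b-4\gamma)^2+(b+4\gamma)^2\ge32\gamma^2$. This is Assouad's argument, and it gives an average risk of at least $16\gamma^2(1-1/32)=15.5\gamma^2$. The excess risk is therefore at least $\gamma^2/4$.

This proves (i) and (ii) for $M\le4$. It also proves (i) for $\eta_->\theta^3$, since then $A_k=0$ for $k\ge\theta^{-3}$. From now on, $M\ge5$.

**Step 2: a family that preserves calibration.** Fix $d\in\{M-1,M\}$, $p\in(0,1/4]$ and $\rho\in(0,1]$. Put $q=1-2p$ and $\sigma^2=p(1-p)$. Let $\mu$ be the law of $d$ independent Bernoulli($p$) bits. For $\alpha\in[0,\infty)^d$ with $\sum_j\alpha_j\le\theta$, set
$$u_\alpha(b)=\sum_j\alpha_j(b_j-p),\qquad\text{so that }|u_\alpha|\le\theta .$$

Define $P_\alpha$ as follows. With probability $1-\rho$, the input is zero and $Y$ is a uniform sign. Otherwise, draw a uniform sign $Z$ and, independently, $(T,B)\in\{\pm1\}\times\{0,1\}^d$ with
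$$\Pr(T=\pm1,\,B=b)=\tfrac12\{1+u_\alpha(b)\pm\tfrac12\}\,\mu(b).$$
Then set $Y=ZT$, $X_j=Z(1-2B_j)$ for $j\le d$, and $X_{d+1}=Z$. On the zero input we put $Z=0$.

For every function $\varphi$, we have $\mathbb E\{T\varphi(B)\}=\frac12\mathbb E_\mu\varphi$, whatever $\alpha$ is. Together with sign symmetry, this gives
$$\mathbb E(Y\mid X_j)=\frac{qX_j}2\ \ (j\le d),\qquad \mathbb E(Y\mid Z)=\frac Z2,\qquad f_{0,\alpha}=\frac{Z}{2(1+u_\alpha)}. \tag{7}$$
The one-feature Bayes predictors are thus the same for all $\alpha$. The input density relative to $P_0$ lies in $[1-\theta,1+\theta]$. Bounding the divergence by the chi-squared divergence gives
$$\mathrm{KL}(P_\alpha,P_{\alpha'})\le2\rho\,\mathbb E_\mu(u_\alpha-u_{\alpha'})^2=2\rho\sigma^2|\alpha-\alpha'|^2. \tag{8}$$

**Step 3: packing.** Given $k\le M$, let $s=\max\{1,\lfloor\theta^3k\rfloor\}$ and $r=\lfloor d/s\rfloor$. Then $\theta^3k/2\le s\le k$ and $r\ge\max\{4,2M/(5k)\}$. Hence $s\log r\ge ck\log(eM/k)$.

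A Hamming ball of radius $s/4$ in $\{1,\dots,r\}^s$ has at most $2^sr^{s/4}\le r^{3s/4}$ points. Greedy selection therefore gives at least $r^{s/4}$ words at mutual distance at least $s/4$. Each word selects one coordinate from each of $s$ disjoint blocks of size $r$. Let $\alpha$ equal $\theta/s$ on the selected coordinates and zero elsewhere. Distinct vectors satisfy
$$\frac{\theta^2}{2s}\le|\alpha-\alpha'|^2\le\frac{2\theta^2}{s}. \tag{9}$$
Choose $\rho=\min\{1,s^2\log r/(np)\}$, and define
$$\Delta=\frac{\rho p\theta^2}{s}=\theta^2\min\Big\{\frac ps,\frac{s\log r}n\Big\}\ge c\min\Big\{\frac pk,E_k\Big\}. \tag{10}$$
By (8) and (9), the $n$-sample divergences are at most $4n\Delta\le\frac18s\log r$. So Fact 2 applies.

**Step 4: proof of (i) for $\eta_-\le\theta^3$.** Let $k$ attain the maximum in $\Psi$, and take $d=M-1$. Since $A_k>0$, we have $\eta_-k<1$, and thus $\eta_-s\le\theta^3$. By (7) and (9),
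$$\|f_{0,\alpha}-f_{0,\alpha'}\|^2_{L^2(P_0)}\ge\frac{\rho\sigma^2|\alpha-\alpha'|^2}{4(1+\theta)^4}\ge\frac\Delta{11}.$$
Apply Fact 2 to the test that selects the $f_{0,\alpha}$ nearest to $\widetilde f$ in $L^2(P_0)$. For some $\alpha$,
$$P_\alpha^n\{R(\widetilde f)\ge\Delta/50\}\ge1/7. \tag{11}$$

It remains to choose candidates whose oracle risk is much smaller than $\Delta$. Consider $f_j=\lambda X_j/2$ for $j\le d$ and $f_M=Z/2$, where $\lambda\in\{q,1/q\}$. These are bounded by 1 and do not depend on $\alpha$. Give weight $w_j=\alpha_j/(2\lambda)$ to each $j\le d$ and the remaining weight to $f_M$. Since $X_j=Z\{q-2(B_j-p)\}$,
$$f_{0,\alpha}-f_w=\frac Z2\Big\{\frac{u_\alpha^2}{1+u_\alpha}+(1-\lambda q)\sum_{j\le d}w_j\Big\}.$$
We have $\sum_{j\le d}w_j\le\theta$, $\rho\,\mathbb E_\mu u_\alpha^2\le\Delta$ and $1-q^2\le4p$. Therefore
$$R(w)\le\big(3\theta^2+9ps\,\mathbb 1\{\lambda=q\}\big)\Delta. \tag{12}$$

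*Case $\eta\ge1/k$.* Take $\lambda=1/q$ and $p=\eta/4$. By (7), $\omega(f_M)=0$ and $\omega(f_j)=\rho\sigma^2/q^2\le\eta$. Also $\xi\le3\theta^2\Delta$ and $\Delta\ge c\min\{\eta/k,E_k\}$.

*Case $\eta<1/k$.* Take $\lambda=q$ and $p=\theta^2/s$, so that each $f_m$ is a conditional expectation. Use the candidates $tf_m$ with $t=1/(1+\eta_-)$. They satisfy $\omega(tf_m)=-\eta_-\|tf_m\|^2$, so Condition 2 holds. Write $f_0-tf_w=t(f_0-f_w)+(1-t)f_0$. Since $\|f_0\|^2\le\rho/2$ and $\rho=s^2\Delta/\theta^4$, inequality (12) gives
$$\xi\le24\theta^2\Delta+\eta_-^2s^2\Delta/\theta^4\le25\theta^2\Delta .$$
Also $\Delta\ge c\min\{1/k^2,E_k\}$.

In both cases, $\Delta\ge c\Psi$ and $\xi\le25\theta^2\Delta$. By (11),
$$\mathbb ER(\widetilde f)-\xi\ge\Delta/350-25\theta^2\Delta\ge c\Psi .$$

**Step 5: proof of (ii).** Let $k$ attain the maximum in $\Psi(1)$, and take $d=M$ and $p=1/4$. Then $\Delta\ge c\Psi(1)$ by (10). Use the candidates $f_j=tX_j/4$, $j\le M$, with $t=1/(1+\eta_-)\ge4/5$. Condition 2 holds as in Step 4.

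By (7), $\langle f_0,f_w\rangle$ does not depend on $w$. Expanding $\|f_w\|^2$ with $\mathbb E_\mu(B_j-p)^3=q\sigma^2$ gives
$$R(w)=\text{const}+\frac{\rho t^2\sigma^2}{4}\sum_j\big\{(1+q\alpha_j)w_j^2-q\alpha_jw_j\big\}.$$
Put $\beta=q\theta/s$. The equation $My+s\beta(\frac12-y)/(1+\beta)=1$ has a solution $y\in(0,1/M]$. The vector
$$w^\alpha=y\mathbf 1+\frac{q(\frac12-y)}{1+\beta}\,\alpha$$
lies in $\mathcal W$, and all partial derivatives of the quadratic above are equal there. It is therefore the oracle, and $R(w)-\xi\ge c\rho|w-w^\alpha|^2$ on $\mathcal W$.

The number $y$ does not depend on $\alpha$, and the coefficient of $\alpha$ is at least $1/8$. By (9), distinct oracles have squared distance at least $\theta^2/(128s)$. Apply Fact 2 to the test that selects the $w^\alpha$ nearest to $\widetilde w$. For some $\alpha$, we get $R(\widetilde w)-\xi\ge c\Delta$ with probability at least $1/7$. The excess risk is nonnegative on $\mathcal W$, so the bound in expectation follows. ∎

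### A.5 Proof of Corollary 1

Integrating the tail bound in Theorem 2 matches Theorem 3(i). Theorem A of Lecué (2013), which bounds the expected excess risk of VRM by a constant times the classical rate, matches Theorem 3(ii).

Since $E_k$ increases on $\{1,\dots,M\}$ and $A_k$ is nonincreasing, $\Psi$ lies between $\min\{E_k,A_k\}$ and $\max\{E_k,A_k\}$ for every $k\le M$. For $\eta=0$ and $M\le n^{1/3}$, we have $E_M\le A_M$, so $\Psi=M/n$. For $M>n^{1/3}$, put $\ell=\log(eM/n^{1/3})$ and take $k\asymp(n/\ell)^{1/3}$. Then $\log(eM/k)\asymp\ell$ and $E_k\asymp A_k\asymp(\ell/n)^{2/3}$.

In the three rows of Table 1, the sequences cross at $k$ of order $1/|\eta|$, $1/\tau$ and $\sqrt{\eta/\tau^3}$, respectively. At those values $E_k\asymp k\tau^3$, which gives the table. ∎

### A.6 Proof of Theorem 4

Let $a=1/(\kappa^2k)$. For $v\in\mathcal W$, put $z_v=\sum_m v_m\log f_m$. Let $G_v$ be the probability vector proportional to $f_v\exp(az_v)$, with the product taken entrywise. Define
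$$J(v)=\frac12\sum_{m,l}v_mv_l\,\mathbb E(f_m-f_l)^\top(\log f_m-\log f_l).$$
Expanding the double sum gives the analogue of (1):
$$\mathbb E(f_v-\boldsymbol Y)^\top z_v=\sum_m v_m\mathbb E(f_m-\boldsymbol Y)^\top\log f_m-J(v)\le\eta-J(v).$$
The entries of $z_v$ lie in $[\log\kappa,0]$. Hoeffding's lemma, applied to the normalizing constant of $G_v$, therefore yields
$$L(G_v)\le L(f_v)+a\eta-aJ(v)+a^2\log^2\kappa/8. \tag{13}$$

Let $v$ be the empirical distribution of $k$ draws from the oracle weights $w$. Then $\mathbb E_vJ(v)=(1-1/k)J(w)\ge J(w)/2$. Taylor's theorem, with the inequality $(x-y)^2\le(x-y)(\log x-\log y)$ on $(0,1]$, gives
$$\mathbb E_vL(f_v)-L(f_w)\le\frac{1}{2\kappa^2k}\sum_m w_m\mathbb E|f_m-f_w|^2\le\frac{aJ(w)}2 .$$
Averaging (13) cancels the terms in $J$. So one of the $N_k$ functions $G_v$ with $kv\in\mathbb Z^M$ has loss at most $L(f_w)+a\eta+a^2\log^2\kappa/8$.

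Apply the progressive mixture rule (Catoni, 2004) to these functions: put the uniform prior on them, and average the posterior predictive distributions after $0,\dots,n$ observations. Over $n+1$ observations, the cumulative log loss of the predictives exceeds that of any $G_v$ by at most $\log N_k$. Taking expectations and using Jensen's inequality proves the first claim.

If $\eta=0$ and $M>n^{1/3}$, then $E_M>A_M$. By Lemma 4, either $k=k_*$ gives $C_\kappa\Psi(0)$, or $\Psi(0)\ge3/4$ and any single candidate suffices.

For the lower bound, use Step 4 of A.4 with $\eta=0$, and identify a mean $f$ with the class probabilities $(1\pm f)/2$. The candidates are conditional probabilities in $[1/4,3/4]$, so their overconfidence is zero. Pinsker's inequality gives $L(f)-L(f_0)\ge R(f)/2$. The chi-squared bound gives $L(f_w)-L(f_0)\le\frac43R(w)$. By (11), the expected excess risk is at least $\Delta/700-34\theta^2\Delta\ge c\Psi(0)$. ∎

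### A.7 Proof of Theorem 5

**(i).** By Lemma 4, Fact 1 and boundedness, we may assume (6). Let $k=jk_*$ for an integer $j\ge1$, let $w^*$ be the oracle, and put $\delta=R(\widehat w)-\xi$. Convexity gives $\|f_{\widehat w}-f_{w^*}\|^2\le\delta$. The definition of $\widehat w$ gives $\delta\le D(f_{\widehat w})-D(f_{w^*})$.

For committees $h_k$ and $h_{2k}$ from $w$, the identities (5) give
$$D(f_w)=2\,\mathbb E_hD(h_{2k})-\mathbb E_hD(h_k).$$
Apply Lemma 2 to all $2k$-committees, which include all $k$-committees. On its event,
$$\delta\le\frac35\delta+\frac25\cdot\frac{V(\widehat w)+V(w^*)}{k}+3\epsilon .$$
Using (4) at $k_*$ and then (6), we obtain
$$\delta\le\frac1j\Big(\frac{\delta+2\xi}{4}+2\Psi\Big)+C\Big(j\Psi+\frac xn\Big).$$
The deterministic choice $j=\max\{1,\lceil\sqrt{\xi/\Psi}\,\rceil\}$ yields $\delta\le C(\sqrt{\xi\Psi}+\Psi+x/n)$. Both claims follow, since $\Psi\ge c/n$.

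**(ii).** Take the family of Step 4 of A.4 with $\eta=0$. Add an independent uniform sign $U$ to the input, replace $Y$ by $\{Y+\sqrt{K\Psi(0)}\,U\}/2$, and halve the candidates. Conditions 1 and 2 still hold, and the divergences are unchanged. Each $R(w)$ becomes $\{R(w)+K\Psi(0)\}/4$, so the new oracle risk is at least $K\Psi(0)/4$. By (11), with probability at least $1/7$ the risk ratio is at least
$$\frac{\Delta/50+K\Psi(0)}{25\theta^2\Delta+K\Psi(0)}\ge1+\frac cK .$$

**(iii).** Use $P_0$ from Step 2 of A.4, with $d=M-1$, $p=1/M$ and $\rho=1$. Take $f_j=qX_j/2$ for $j<M$ and $f_M=Z/2=f_0$. Put
$$\varepsilon=Y-f_0,\qquad g_j=f_j-f_0=-Z(p+qB_j),\qquad S_j=\frac1n\sum_i\varepsilon_ig_j(\boldsymbol X_i).$$
Then $\mathbb ES_j=0$ and $\mathbb ES_j^2=3\sigma^2/(4n)$. Since $np\ge1$, we also have $\mathbb ES_j^4\le Cp^2/n^2$. Hölder's inequality gives $\mathbb E(S_j)_+\ge c\sqrt{p/n}$.

Let $G=\mathcal L(f_0)-\mathcal L(f_{\widehat w})$. Compare $\widehat w$ with the weights that give $\gamma\le1/M$ to each $j<M$ with $S_j>0$, and the rest to $f_M$. Since $\mathbb E(\sum_j|g_j|)^2\le\mathbb E(1+\sum_jB_j)^2\le5$,
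$$\mathbb EG\ge c\gamma\sqrt{M/n}-5\gamma^2 .$$
Take $\gamma$ to be a small multiple of $\sqrt{M/n}$, which is allowed because $M^3\le n$. This gives $\mathbb EG\ge cM/n$.

Let $(e_l)$ be an orthonormal basis of the span of the $g_j$, and put $\zeta^2=\sum_l\{n^{-1}\sum_i\varepsilon_ie_l(\boldsymbol X_i)\}^2$. Then $G\le2\zeta\sqrt{R(\widehat w)}$ and $\mathbb E\zeta^2\le M/n$. The Cauchy–Schwarz inequality gives $\mathbb ER(\widehat w)\ge cM/n$. Fact 1 gives $\mathbb ER(\widehat w)^2\le C(M/n)^2$, and the Paley–Zygmund inequality completes the proof. ∎
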